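\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\cA{{\mathcal A}}
\def\cJ{{\mathcal J}}
\def\cK{{\mathcal K}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}
\def\bR{{\mathbb R}}
\def\bS{{\mathbb S}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\newcommand{\algobox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\begin{document}

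\title{Sharp Step-Size Limits of Stationary Low-Memory Splitting Schemes for Convex Composite Quadratic Programming and Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The modified $3$-block ADMM for convex quadratic semidefinite programming neither stores nor minimizes over the block attached to the quadratic term $\cQ$. In return, its penalty parameter is kept below $2/L$, where $L\ge\lambda_{\max}(\cQ)$. We determine how much of this restriction is forced. We consider all stationary splitting schemes whose coefficients depend on the data only through $L$, and which converge on every solvable convex composite quadratic program that has $\lambda_{\max}(\cQ)\le L$ and satisfies a standard constraint qualification. Their effective step-size is measured by their linear rate on a scalar problem of unit curvature. With one stored variable, $m$ evaluations of arbitrary functions of $\cQ$ per iteration and any number of other proximal steps, its supremum is exactly $2\sin^2(\min\{m\arcsin L^{-1/2},\pi/4\})$. Hence the modified ADMM is optimal for $m=1$ and $L\ge2$. With a fixed number $d\ge2$ of stored variables, the supremum has order $\min\{1,m/\sqrt L\}$ if $\cQ$ is only multiplied, and equals $1$ if its resolvent is allowed. These statements persist for semidefinite programs among schemes with stable ADMM-type fixed points. Finally, we treat sums of $n\ge3$ convex quadratics with $L$-Lipschitz gradients, one of them $1$-strongly convex. For fixed $n$ and $m\ge n$, the optimal order is $\min\{1,m^2/L\}$ if $d=1$, $\min\{1,m/\sqrt L\}$ if $2\le d\le n-2$, and $1$ if $d\ge n-1$.
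\end{abstract}

\section{Introduction}

The dual of a convex quadratic semidefinite programming (CQSDP) problem has three blocks of variables. One belongs to the quadratic term $\cQ$, one to the linear equations and one to the cone. The direct extension of the alternating direction method of multipliers (ADMM) to three blocks may diverge \cite{chyy}, so solvers such as QSDPNAL \cite{qsdpnal} use convergent modifications. A particularly economical one is due to Chang, Liu and Li \cite{cll}, who replace the minimization over the quadratic block by a copy of the multiplier. Chang, Chen and Liu \cite{ccl} identified this method with the $3$-operator splitting of Davis and Yin \cite{dy}. They added a relaxation factor $\rho$, extended the method to convex composite quadratic programming, and raised the question of how far it can be improved.

The method carries only one variable between iterations and multiplies by $\cQ$ once. Its drawback is the condition $\sigma<2/L$ on the penalty parameter, where $L\ge\lambda_{\max}(\cQ)$. One large eigenvalue thus slows the method in every direction of moderate curvature. The penalty can be raised towards $4/L$ by under-relaxation \cite{at}, but $\rho\sigma$ does not then exceed $2/L$. Anshika et al.\ \cite{algz} keep one stored variable and use both the gradient and the resolvent of the smooth term. They observe convergence for much larger steps, and prove it under an orthogonality condition. One would therefore like to know whether the restriction comes from skipping the minimization, from not storing the block, or merely from the design of these particular methods.

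The closest earlier results concern \emph{lifting}, that is, the number of stored variables. Ryu \cite{ryu} proved that three operators cannot be split with one variable by resolvents alone. Malitsky and Tam \cite{mt} proved that $n$ operators need $n-1$ variables when each resolvent is used once, and gave a method that attains this number. Morin, Banert and Giselsson \cite{mbg} determined how many variables can be saved by forward steps, again with one evaluation per operator. These lower bounds decide whether a fixed point formulation exists. They do not limit the step-size or the rate of the formulations that do exist.

In this paper we find those limits. We allow any stationary scheme that stores $d$ variables and applies at most $m$ functions of $\cQ$ per iteration, with coefficients that may depend on $L$. The scheme must converge on the whole class with $\lambda_{\max}(\cQ)\le L$. Its \emph{effective step-size} is one minus its convergence factor on $\min_x\{x^2/2-x\}$, which gives $\rho\sigma$ for the method of \cite{ccl} when $L\ge2$. Precise definitions are in Section~\ref{sec:pre}. For convex composite quadratic programming the supremum of the effective step-size is as follows, where the constants in $\asymp$ depend only on $d$.
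\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
 & products with $\cQ$ only & arbitrary functions of $\cQ$\\ \hline
$d=1$ & $\Gamma(m,L)$ & $\Gamma(m,L)$\\
$d\ge2$ & $\asymp\min\{1,m/\sqrt L\}$ & $1$
\end{tabular}
\end{center}
Here
\begin{equation}\label{Gamma}
\Gamma(m,L):=2\sin^2\big(\min\{m\arcsin L^{-1/2},\ \pi/4\}\big)\le 2m^2/L .
\end{equation}
Since $\Gamma(1,L)=2/L$ for $L\ge2$, the modified ADMM is optimal in its class, including the constant. Restoring the skipped minimization gains nothing over a product with $\cQ$ unless a second variable is stored. The table also holds for CQSDP, under an additional structural hypothesis on the scheme (Corollary~\ref{cor:sdp}).

The proof for $d=1$ uses problems with nonunique multipliers. However, the phenomenon depends neither on degeneracy nor on nonsmoothness. In Theorem~\ref{thm:multi} we find the optimal order, for every memory size, on strongly convex sums of $n$ quadratics. With fewer than $n-1$ stored variables, no use of the resolvents of the summands improves on the Chebyshev method ($d=1$) or the heavy-ball method ($d\ge2$) by more than a factor depending on $n$.

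Reducing stationary gradient methods to questions about polynomials is an established technique; see \cite{ass}. Here resolvents must be covered as well, and in one dimension they are far more powerful than polynomials. We remove this advantage by rotating the blocks against each other in a plane. For $n$ blocks we then continue fixed points to imaginary angles, using the algebraic form of the Borsuk--Ulam theorem \cite{pfister}.

Section~\ref{sec:pre} describes the problem and the class of schemes. Sections~\ref{sec:one} and~\ref{sec:two} treat one and several stored variables. Section~\ref{sec:ext} contains the extensions to semidefinite constraints and to $n$ blocks, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Concepts}
All spaces are finite dimensional and Euclidean, $L>1$ is real, and $m,d\ge1$ are integers. For a closed proper convex function $f$ and $\alpha>0$, put $\cJ_{\alpha\partial f}:=(I+\alpha\partial f)^{-1}$. The indicator function of a closed convex set $\cK$ is $\delta_\cK$, and the projection onto it is $\Pi_\cK$. For a self-adjoint $H\succeq0$, put $\langle x,x'\rangle_H:=\langle x,Hx'\rangle$ and $\|x\|_H^2:=\langle x,x\rangle_H$. We write $\spr(M)$ for the spectral radius of $M$. The Chebyshev polynomial $T_m$ satisfies $T_m(\cos\psi)=\cos m\psi$, and $T_m(1+a)\ge1+m^2a$ for $a\ge0$.

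\subsection{The Problem and the Modified ADMM}
The convex composite quadratic program is
\begin{equation}\label{cqp}
\min_{x\in\cX}\ q(x)+\delta_\cK(x)+\theta^*(x),\qquad
q(x):=\tfrac12\langle x,\cQ x\rangle+\langle c,x\rangle,\quad \cK:=\{x\mid\cA x=b\}.
\end{equation}
Here $\cQ\succeq0$ is self-adjoint, $\cA$ is linear, and $\theta^*$ is the conjugate of a closed proper convex function $\theta$. The equations may be absent. CQSDP is the case in which $\cX=\bS^N$ is the space of symmetric matrices and $\theta^*=\delta_{\bS^N_+}$. The dual of \eqref{cqp} is the $3$-block problem
$$
\min_{w,y,z}\ \big\{\tfrac12\langle w,\cQ w\rangle-\langle b,y\rangle+\theta(-z)\ \big|\ -\cQ w+\cA^*y+z=c\big\}.
$$

\begin{asmp}\label{ass}
Problem \eqref{cqp} has a solution, $\cA$ is surjective, and $\cK\cap\ri(\dom\theta^*)\neq\emptyset$.
\end{asmp}

Let $\cP(L)$ be the class of problems \eqref{cqp} that satisfy Assumption~\ref{ass} and have $\lambda_{\max}(\cQ)\le L$. Each of them has a KKT point, that is, a triple with
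$$
\cA\bar x=b,\qquad \cQ\bar x+c=\cA^*\bar y+\bar z,\qquad -\bar z\in\partial\theta^*(\bar x).
$$
By \cite[Proposition 2]{ccl}, the generalized modified ADMM takes the following form in the variable $u=x-\sigma z$.

\algobox{
\begin{algo}[The modified ADMM of \cite{cll,ccl}]\label{alg1}
Let $\sigma,\rho>0$ and $u^0\in\cX$. For $k=0,1,\ldots$,

{\bf Step 1.} $x^k:=\cJ_{\sigma\partial\theta^*}(u^k)$;

{\bf Step 2.} $u^{k+1}:=u^k-\rho\big(x^k-\Pi_\cK(2x^k-u^k-\sigma\nabla q(x^k))\big)$.
\end{algo}}

Its fixed points are the vectors $\bar x-\sigma\bar z$ formed from KKT points. It converges on $\cP(L)$ if $\sigma<2/L$ and $\rho<2-\sigma L/2$ \cite{ccl,dy}. The skipped minimization of the augmented Lagrangian over $w$ would amount to one application of $(I+\sigma\cQ)^{-1}$.

\subsection{Splitting Schemes and Their Effective Step-Size}
Consider a class of problems $\min_x\sum_{i=1}^nf_i(x)$. Certain summands, always including $f_1$, are designated as quadratic blocks $f_i(x)=\frac12\langle x,\cQ_ix\rangle+\langle c_i,x\rangle$. In $\cP(L)$ the only such block is $f_1=q$.

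A \emph{$\cQ$-call} is a map $x\mapsto\omega(\cQ_i)x$, where $\omega:[0,L]\to\bR$ is any function. It is a \emph{product} if $\omega(a)=a$. For the other summands, a \emph{proximal call} is a map $\cJ_{\alpha\partial f_i}$ with $\alpha>0$.

\begin{defn}\label{def:scheme}
A \emph{$(d,m)$-scheme} consists of maps $\cT:\cX^d\to\cX^d$ and $\cS:\cX^d\to\cX$ computed by a finite list of calls, at most $m$ of which are $\cQ$-calls. The argument of each call, each component of $\cT(u)$, and $\cS(u)$ are linear combinations of $u_1,\ldots,u_d$, the vectors $c_i$, and the results of preceding calls. The list and all coefficients are the same for every problem in the class.

The scheme is \emph{admissible} if, for every problem in the class and every $u^0$, the sequence $u^{k+1}=\cT(u^k)$ converges and $\cS$ maps its limit to a solution.
\end{defn}

A gradient or a resolvent of a quadratic block costs one $\cQ$-call. As in \cite{ryu,mt}, only variables carried between iterations are counted in $d$. Inertial methods, inner loops of fixed length and periodic parameter schedules are covered. Coefficients computed from the iterates, as in line searches or conjugate gradients, are not.

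On the problems used in our bounds the scheme is affine, and we write
$$
\cT(u)=u-Pu+g,\qquad \cS(u)=Uu+h .
$$
The bounds use only three immediate consequences of admissibility:
\begin{itemize}
\item[(A1)] $\spr(I-P)\le1$;
\item[(A2)] the equation $Pu=g$ has a solution;
\item[(A3)] if $Pu=g$, then $Uu+h$ solves the problem.
\end{itemize}

\begin{defn}
The \emph{reference problem} has $\cX=\bR$, $f_1(x)=x^2/2-x$, and $f_i=0$ for $i\ge2$. Let $P'$ be the matrix $P$ of a scheme on this problem. The \emph{effective step-size} of the scheme is $s:=1-\spr(I-P')$.
\end{defn}

For Algorithm~\ref{alg1} we have $P'=\rho\sigma$. If $L\ge2$, its effective step-sizes over the parameter range above fill the interval $(0,2/L)$.

\section{Schemes with One Stored Variable}\label{sec:one}

We begin with a generalization of Algorithm~\ref{alg1} that converges for every penalty parameter. Let $\Pi_0=\Pi_\cK(\cdot)-\Pi_\cK(0)$ be the projection onto $\ker\cA$, and put $H:=I+\sigma\Pi_0\cQ\Pi_0$. Define $\mu\in(0,1)$ and a polynomial $p$ of degree $m-1$ by
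\begin{equation}\label{cheb}
\mu:=\frac1{T_m(1+2/(\sigma L))},\qquad 1-\lambda p(\lambda)=\mu\,T_m\Big(1-\frac{2(\lambda-1)}{\sigma L}\Big).
\end{equation}

\algobox{
\begin{algo}[A Chebyshev modified ADMM]\label{alg2}
Let $\sigma>0$ and $u^0\in\cX$. For $k=0,1,\ldots$,

{\bf Step 1.} $x^k:=\cJ_{\sigma\partial\theta^*}(u^k)$ and $w^k:=\Pi_\cK(x^k)$;

{\bf Step 2.} $u^{k+1}:=u^k-p(H)\big(x^k-\Pi_\cK(2x^k-u^k-\sigma\nabla q(w^k))\big)$.
\end{algo}}

With the output $\cS(u^k)=x^k$, this is a $(1,m)$-scheme whose $\cQ$-calls are products. It is a preconditioned Douglas--Rachford method in the spirit of \cite{bs}, arranged so that no second variable is needed.

\begin{prop}\label{prop:alg2}
Algorithm~\ref{alg2} is admissible for $\cP(L)$ for all $\sigma>0$ and $m\ge1$. On the reference problem,
$$
P'=\frac{\sigma}{1+\sigma}\big(1-\mu\,T_m(1-2/L)\big).
$$
\end{prop}

\begin{proof}
For $u\in\cX$, put $x=\cJ_{\sigma\partial\theta^*}(u)$, $x'=\cJ_{\sigma\partial(q+\delta_\cK)}(2x-u)$ and $e(u)=x-x'$. The Douglas--Rachford residual $e$ is firmly nonexpansive, and its zeros are the vectors $\bar u=\bar x-\sigma\bar z$ formed from KKT points \cite{eb}.

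Let $w=\Pi_\cK(x)$. Since $x-w\perp\ker\cA$, we have $H(x-w)=x-w$. Moreover, $w-x'\in\ker\cA$ and $\Pi_0(x'+\sigma\nabla q(x')-2x+u)=0$, so
$$
H(w-x')=\Pi_0\big(w+\sigma\nabla q(w)-2x+u\big)=w-\Pi_\cK\big(2x-u-\sigma\nabla q(w)\big).
$$
Thus Step 2 reads $u^{k+1}=u^k-\Lambda e(u^k)$ with $\Lambda=Hp(H)$. The spectrum of $H$ lies in $[1,1+\sigma L]$, so that of $\Lambda$ lies in $[1-\mu,1+\mu]$. From $\langle e(u^k),u^k-\bar u\rangle\ge\|e(u^k)\|^2$ we get
\begin{equation}\label{fejer}
\|u^{k+1}-\bar u\|^2_{\Lambda^{-1}}\le\|u^k-\bar u\|^2_{\Lambda^{-1}}-(1-\mu)\|e(u^k)\|^2 .
\end{equation}
Hence $\{u^k\}$ is bounded and its cluster points are zeros of $e$. Taking one of them as $\bar u$ in \eqref{fejer} proves convergence. On the reference problem, $H=1+\sigma$ and $e(u)=\sigma(u-1)/(1+\sigma)$, which gives the formula for $P'$.
\end{proof}

Our first main result shows that no admissible scheme with one stored variable does better.

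\begin{thm}\label{thm:one}
The supremum of the effective step-sizes of the $(1,m)$-schemes admissible for $\cP(L)$ is the number $\Gamma(m,L)$ in \eqref{Gamma}. It is unchanged if all $\cQ$-calls are required to be products.
\end{thm}

\begin{proof}
Put $\psi=\arcsin L^{-1/2}$, so that $1-T_m(1-2/L)=2\sin^2m\psi$. In Proposition~\ref{prop:alg2}, $P'\to2\sin^2m\psi$ as $\sigma\to\infty$. Hence $\Gamma(m,L)$ is approached if $m\psi\le\pi/4$. Otherwise we run Algorithm~\ref{alg2} with the larger constant $1/\sin^2(\pi/(4m))$ in place of $L$ and approach $1$.

It remains to prove $s\le2\sin^2m\psi$ for any admissible $(1,m)$-scheme. We may assume that $m\psi<\pi/4$ and $s>0$.

\emph{Step 1: test problems.} For $a\in[1,L]$, $\kappa^2=(a-1)(L-a)$ and $\eta\in\bR$, take $\cX=\bR^2$ and
\begin{equation}\label{test}
\cQ=\begin{pmatrix}a&\kappa\\ \kappa&L+1-a\end{pmatrix},\qquad c=-e_1,\qquad \theta^*=\delta_{\bR e_1},\qquad \cK=\{x\mid x_2=\eta x_1\}.
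\end{equation}
The eigenvalues of $\cQ$ are $1$ and $L$, and the problem belongs to $\cP(L)$. Its unique solution is $e_1/a$ if $\eta=0$, and $0$ if $\eta\ne0$.

\emph{Step 2: $P$ is singular at $\eta=0$.} The data $P,g,U,h$ are continuous in $\eta$. If $P$ were invertible at $\eta=0$, then $UP^{-1}g+h$ would be continuous there. By (A3) this vector is the solution, which is discontinuous. From now on let $\eta=0$. The eigenvalues of $P$ are $0$ and $\tr P$, and $P^2=(\tr P)P$.

\emph{Step 3: reduction to a polynomial.} Every $\cQ$-call has the form $\omega(\cQ)=\beta_0I+\beta_1\cQ$, where $\beta_0,\beta_1$ depend only on $\omega(1)$, $\omega(L)$ and $L$. So the entries of $P,g,U,h$ are polynomials in $(a,\kappa)$, and those of $P$ have total degree at most $m$.

Conjugation by $\diag(1,-1)$ changes the sign of $\kappa$ and preserves $c$ and both projections. Therefore $\tr P$, $(Ug)_1$ and $h_1$ are even in $\kappa$. After substituting $\kappa^2=(a-1)(L-a)$, they become polynomials $\tau(a)$, $\chi_1(a)$ and $\chi_2(a)$, with $\deg\tau\le m$. By (A1),
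\begin{equation}\label{range}
0\le\tau(a)\le2\qquad\text{for }a\in[1,L].
\end{equation}
At $a=1$ the coordinates decouple, and the first one is the reference problem. Then $P$ is diagonal and singular with first entry $P'\ge s>0$. Hence $\tau(1)=P'\ge s$.

By (A2), $g$ lies in the range of $P$, so $Pg=\tau g$. Thus $g/\tau(a)$ is a fixed point whenever $\tau(a)\ne0$, and (A3) gives $\chi_1/\tau+\chi_2=1/a$. It follows that $\tau=a(\chi_1+\chi_2\tau)$ as polynomials. In particular, $\tau(0)=0$.

\emph{Step 4: the extremal polynomial.} Let $\tau_*(a)=1-T_m(1-2a/L)$ and $a_j=L\sin^2(j\pi/(2m))$ for $0\le j\le m$. Then $a_0=0<1<a_1$ and $\tau_*(a_j)=1-(-1)^j$. By \eqref{range}, $(-1)^{j-1}(\tau_*-\tau)(a_j)\ge0$ for $j\ge1$. The Lagrange basis polynomial $l_j$ of these nodes has sign $(-1)^{j-1}$ at the point $1$ for $j\ge1$. Since $\tau_*(0)=\tau(0)=0$,
$$
(\tau_*-\tau)(1)=\sum_{j=1}^m l_j(1)\,(\tau_*-\tau)(a_j)\ge0 .
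$$
Therefore $s\le\tau(1)\le\tau_*(1)=2\sin^2m\psi$.
\end{proof}

\begin{rem}
Step 4 is a variant of the classical argument for the longest real stability interval of an explicit Runge--Kutta method \cite[Section IV.2]{hw}. The content of Steps 1--3 is that implicit steps cannot escape this argument. All matrices in \eqref{test} have the same eigenvalues, so even knowing the spectrum of $\cQ$ does not help.
\end{rem}

\begin{rem}
The unrelaxed method of \cite{algz}, with $q$ as the smooth term and step $\sigma$, is a $(1,2)$-scheme with $s=\sigma/(1+\sigma)$. By Theorem~\ref{thm:one} it is not admissible for $\cP(L)$ once $\sigma/(1+\sigma)>8/L$.
\end{rem}

\begin{rem}
The limit $\sigma\to\infty$ is needed only for the exact constant. If $m\ge\sqrt{\sigma L}$, then $\mu\le1/3$, and \eqref{fejer} gives $\sum_k\|e(u^k)\|^2\le\frac94\|u^0-\bar u\|^2$. Up to the factor $9/4$, this is the standard estimate for the exact Douglas--Rachford method. It is obtained with one proximal step of $\theta^*$ per iteration and no linear system involving $\cQ$.
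\end{rem}

\section{Schemes with Several Stored Variables}\label{sec:two}

Suppose now that the quadratic block is stored but still not minimized over. The next method replaces the copy of the multiplier by a running average. This is Nesterov's averaging \cite{nesterov}, which has been combined with splitting methods before, for instance in \cite{oclp,scr}. We need a version with exactly two stored variables, so we include a proof.

\algobox{
\begin{algo}[An averaged modified ADMM]\label{alg3}
Let $\sigma>0$, $\gamma\in(0,1]$ and $u^0,w^0\in\cX$. For $k=0,1,\ldots$,

{\bf Step 1.} $x^k:=\cJ_{\sigma\partial\theta^*}(u^k)$;

{\bf Step 2.} $\tilde x^k:=\Pi_\cK\big(2x^k-u^k-\sigma\nabla q((1-\gamma)w^k+\gamma x^k)\big)$;

{\bf Step 3.} $u^{k+1}:=u^k+\tilde x^k-x^k$ and $w^{k+1}:=(1-\gamma)w^k+\gamma\tilde x^k$.
\end{algo}}

\begin{prop}\label{prop:alg3}
If $\sigma L\gamma(2-\gamma)<2$, then Algorithm~\ref{alg3} with output $x^k$ is admissible for $\cP(L)$. The choice $\gamma=2/(\sqrt L+1)$, $\sigma=1/(\gamma L)$ satisfies this condition and gives $s=1/\sqrt L$.
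\end{prop}

\begin{proof}
Fix a KKT point and put $\bar u=\bar x-\sigma\bar z$. Write $u,u_+$ for $u^k-\bar u$ and $u^{k+1}-\bar u$. Write $x,\tilde x,w,w_+$ for the differences of $x^k,\tilde x^k,w^k,w^{k+1}$ from $\bar x$. Put $r=x-\tilde x$ and $\beta=(1-\gamma)/\gamma$. Monotonicity of $\partial\theta^*$ and $\partial\delta_\cK$ gives
$$
\langle u-x,x\rangle\ge0,\qquad \langle 2x-u-\sigma\cQ(w_++\gamma r)-\tilde x,\ \tilde x\rangle\ge0 .
$$
Adding these and using $u_+=u-r$, we obtain
$$
\|u_+\|^2\le\|u\|^2-\|r\|^2-2\sigma\langle w_++\gamma r,\tilde x\rangle_\cQ .
$$
Substitute $\tilde x=w_++\beta(w_+-w)$ and complete squares. With $\Phi_k=\|u\|^2+\sigma\beta\|w\|_\cQ^2$, the result is
$$
\Phi_{k+1}\le\Phi_k-\|r\|^2+\tfrac12\sigma\gamma(2-\gamma)\|r\|_\cQ^2
-2\sigma\|w_++\tfrac\gamma2r\|_\cQ^2-\sigma\beta\|w_+-w+\gamma r\|_\cQ^2 .
$$
Hence $\{u^k\}$ is bounded, $x^k-\tilde x^k\to0$ and $\cQ w^k\to\cQ\bar x$. By Step 3, also $\cQ\tilde x^k\to\cQ\bar x$, so $\cQ(w^k-x^k)\to0$. Every cluster point of $\{u^k\}$ is therefore a fixed point of Algorithm~\ref{alg1} and can serve as $\bar u$. For this choice $\Phi_k\to0$. Thus $u^k\to\bar u$ and $\tilde x^k\to\bar x$, and Step 3 gives $w^k\to\bar x$.

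On the reference problem, $I-P'$ has trace $(2-\gamma)(1-\sigma\gamma)$ and determinant $(1-\gamma)(1-\sigma\gamma)$. For the stated parameters it has the double eigenvalue $1-1/\sqrt L$.
\end{proof}

For the converse we need to know that stability limits how fast eigenvalues can move. The following lemma assumes no bound on the norm of the matrix, since the coefficients of a scheme may be arbitrarily large. Part (a) is an estimate of Bernstein--Walsh type.

\begin{lem}\label{lem:gap}
Let $M(t)$ be an $\ell\times\ell$ matrix of real rational functions that are finite at $t=\infty$. Suppose that $\prod_{j=1}^m(1+\xi_j^2t)^2M(t)$ is polynomial for some real $\xi_j$ with $|\xi_j|\le\sqrt2$, and that $\spr(M(t))\le1$ for all $t\ge0$. Let $s\in(0,1]$.
\begin{itemize}
\item[(a)] $\spr(M(t))\le1+s$ for all complex $t$ with $|t|\le(s/(10m))^2$.
\item[(b)] There is $r\in(0,s)$, depending only on $s$ and the eigenvalues of $M(0)$, such that $I-M(t)$ has no eigenvalue of modulus $r$ when $|t|\le(s/(15\cdot7^\ell m))^2$.
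\end{itemize}
\end{lem}

\begin{proof}
(a) Write $t=\zeta^2$ with $\operatorname{Im}\zeta\ge0$, and put
$$
B(\zeta)=\prod_{j=1}^m\Big(\frac{1+\mathrm i|\xi_j|\zeta}{1-\mathrm i|\xi_j|\zeta}\Big)^2 .
$$
The matrix $B(\zeta)M(\zeta^2)$ is bounded and holomorphic on the closed upper half-plane, and $|B|=1$ on the real axis. For every $k$, the trace of its $k$-th power has modulus at most $\ell$ on the real axis. By the maximum principle the same holds on the half-plane. A matrix whose powers have bounded traces has spectral radius at most $1$. So for $|\zeta|\le s/(10m)$,
$$
\spr(M(\zeta^2))\le|B(\zeta)|^{-1}\le\Big(\frac{1+\sqrt2|\zeta|}{1-\sqrt2|\zeta|}\Big)^{2m}\le e^{0.6s}\le1+s .
$$

(b) Let $\lambda_1(t),\ldots,\lambda_\ell(t)$ be the eigenvalues of $P(t)=I-M(t)$, and put $t_0=(s/(10m))^2$. By (a), $|2s+\lambda_j(t)|\ge s$ for $|t|\le t_0$. For $|z|\le s$, the function
$$
F(z,t)=\frac{\det(zI-P(t))}{\det(2sI+P(t))}=\prod_{j=1}^\ell\frac{z-\lambda_j(t)}{2s+\lambda_j(t)}
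$$
is therefore holomorphic in $|t|\le t_0$ and bounded by $4^\ell$. For $t$ in the range stated in (b), the Schwarz lemma gives
$$
|F(z,t)-F(z,0)|\le2\cdot4^\ell|t|/t_0<12^{-\ell}.
$$
Put $a_j=\min\{|\lambda_j(0)|,s\}$. A monic polynomial of degree $\ell$ has maximum modulus at least $2(s/4)^\ell$ on $[0,s]$. So there is $r\in(0,s)$ with $\prod_j|r-a_j|\ge(s/4)^\ell$. For $|z|=r$ we have
$$
\frac{|z-\lambda_j(0)|}{|2s+\lambda_j(0)|}\ge\frac{\big|r-|\lambda_j(0)|\big|}{2s+|\lambda_j(0)|}\ge\frac{|r-a_j|}{3s},
$$
where the last step uses that $(a-r)/(2s+a)$ increases with $a$. Hence $|F(z,0)|\ge12^{-\ell}$, and so $F(z,t)\ne0$.
\end{proof}

\begin{thm}\label{thm:two}
Let $d\ge2$, and consider the $(d,m)$-schemes admissible for $\cP(L)$.
\begin{itemize}
\item[(a)] Among those whose $\cQ$-calls are products, the supremum of the effective step-sizes lies between $\frac12\min\{1,m/\sqrt L\}$ and $\min\{1,15\cdot7^d\,m/\sqrt L\}$.
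\item[(b)] Among all of them the supremum is $1$, and one resolvent of $\cQ$ per iteration suffices.
\end{itemize}
\end{thm}

\begin{proof}
(a) Regard $m$ steps of Algorithm~\ref{alg3} as one iteration. This gives $s=1-(1-1/\sqrt L)^m\ge\frac12\min\{1,m/\sqrt L\}$. Here and below, unused stored variables are set to zero.

Conversely, suppose that $s\ge15\cdot7^dm/\sqrt L$. Apply the scheme to $\min_{x\in\bR}\{ax^2/2-x\}$ with $a\in[1,L]$. Its data $P,g,U,h$ are polynomials in $a$, with $\deg P\le m$, and $P(1)=P'$ is invertible. By (A3), $UP^{-1}g+h=1/a$ as rational functions. Hence $\det P(0)=0$.

Put $a(t)=(1+Lt)/(1+t)$. By (A1), Lemma~\ref{lem:gap} applies to $I-P(a(t))$ with $\xi_j=1$. It yields $r\in(0,s)$ such that the number of eigenvalues of $P(a(t))$ in the disc $|\lambda|<r$ is constant for $t\in[-1/L,0]$. At $t=0$ this number is zero, because the eigenvalues of $P'$ have modulus at least $s$. At $t=-1/L$ it is positive, because $a(t)=0$. This is a contradiction.

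(b) We describe the scheme for $n$ summands, for later use. With $\cJ_i=\cJ_{\sigma\partial f_i}$ and $\gamma\in(0,1)$, the method of Malitsky and Tam computes
$$
x_1=\cJ_1(u_1),\qquad x_i=\cJ_i(u_i+x_{i-1}-u_{i-1})\ \ (1<i<n),\qquad x_n=\cJ_n(x_1+x_{n-1}-u_{n-1}).
$$
It then sets $u_i^+=u_i+\gamma(x_{i+1}-x_i)$ for $i<n$ and outputs $x_1$. Whenever $\sum_i\partial f_i$ has a zero, the iterates converge and the limiting output is such a zero \cite[Lemma 4.2 and Theorem 4.5]{mt}.

On the reference problem, substitution gives $I-P'=(1-\gamma)I+\gamma C$, where $Cu=(u_2,\ldots,u_{n-1},u_1/(1+\sigma))$. Thus
\begin{equation}\label{mtgain}
s=\gamma\big(1-(1+\sigma)^{-1/(n-1)}\big),
\end{equation}
which tends to $1$ as $\gamma\to1$ and $\sigma\to\infty$. Taking $n=3$ proves (b).
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Semidefinite Constraints}
A scheme designed only for CQSDP need not accept the function $\theta^*$ in \eqref{test}, and it could use the cone projection for unrelated nonlinear operations. We therefore add a structural hypothesis.

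A scheme for CQSDP is of \emph{ADMM type} if it has the following property. There are constants $\alpha_j>0$, and $d$ fixed linear combinations of $\bar X$, $\bar Z$, $\cA^*\bar y$ and $c$, such that for every KKT point $(\bar X,\bar y,\bar Z)$ these combinations form a fixed point $\bar u$, at which the $j$-th cone projection has the argument $\bar X-\alpha_j\bar Z$. This says that cone projections act as minimizations over the block $z$.

We call such a scheme \emph{stable} if, on every CQSDP problem in $\cP(L)$, these fixed points are Lyapunov stable and $\cS$ maps every fixed point to a solution. Its effective step-size is computed with cone projections replaced by the identity. It therefore describes the local rate on $\min\{X^2/2-X\mid X\ge0\}$.

\begin{cor}\label{cor:sdp}
Theorems~\ref{thm:one} and~\ref{thm:two} remain true with stable ADMM-type schemes for CQSDP in place of schemes admissible for $\cP(L)$.
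\end{cor}

\begin{proof}
The three schemes used to approach the suprema are of ADMM type with $\alpha_j=\sigma$. Algorithm~\ref{alg2} is stable by \eqref{fejer}. Algorithm~\ref{alg3} is stable because $\Phi_k$ is nonincreasing and controls $\tilde x^k$, while $w^k$ is an average of $w^0$ and the $\tilde x^j$. The map of \cite{mt} is nonexpansive \cite[Lemma 4.3]{mt}.

For the upper bound in Theorem~\ref{thm:two}(a), add the constraint $x\ge0$ to the scalar problems in its proof. Near $\bar u$ all cone projections are the identity, so the proof is unchanged.

For the upper bound in Theorem~\ref{thm:one}, we verify (A1)--(A3) on the problems \eqref{test}, with each cone projection replaced by the projection onto $\bR e_1$. In $\bS^3$, put
$$
E_1=\diag(1,0,0),\qquad E_2=\diag(0,1,-1)/\sqrt2,\qquad E_3=\diag(0,1,1)/\sqrt2,
$$
and identify $\bR^2$ with the span of $E_1$ and $E_2$. Extend $\cQ$ by the identity on the orthogonal complement of this plane. Take the constraint $\langle E_2-\eta E_1,X-E_1\rangle=0$ and the cost $c=E_3-\cQ E_1-\varepsilon E_1$. The positive definite matrix $E_1+E_3$ is feasible, so this problem lies in $\cP(L)$.

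For $\varepsilon=0$, the triple $(E_1,0,E_3)$ is a KKT point. Let $\bar u$ be its fixed point. On diagonal matrices near $E_1-\alpha_jE_3$, the cone projection is the orthogonal projection onto $\bR E_1$. Hence, for small $u\in\bR^2$ and small $\varepsilon$,
$$
\cT(\bar u+u)=\bar u+u-Pu+\varepsilon g,\qquad \cS(\bar u+u)=E_1+Uu+\varepsilon h,
$$
where $P,g,U,h$ are the data for \eqref{test}. Lyapunov stability gives (A1).

Let $(x,y,z)$ be a KKT point of \eqref{test}, so that $x\in\bR E_1$ and $z\in\bR E_2$. For small $\varepsilon\neq0$, the triple $(E_1+\varepsilon x,\varepsilon y,E_3+\varepsilon z)$ is a KKT point of the semidefinite problem. Its fixed point has the form $\bar u+\varepsilon u$, with $u\in\bR^2$ independent of $\varepsilon$. Thus $Pu=g$, which is (A2). Conversely, if $Pu=g$, then $\bar u+\varepsilon u$ is a fixed point for small $\varepsilon$. Its output is the unique solution $E_1+\varepsilon x$, which gives (A3).
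\end{proof}

\subsection{Any Number of Smooth Blocks}
For $n\ge3$, let $\cP_n(L)$ be the class of problems
$$
\min_x\ \sum_{i=1}^n\Big(\tfrac12\langle x,\cQ_ix\rangle+\langle c_i,x\rangle\Big),\qquad I\preceq\cQ_1\preceq LI,\quad 0\preceq\cQ_i\preceq LI\ \ (i\ge2),
$$
in which every summand is a quadratic block. Here the solution depends smoothly on the data, so Step 2 in the proof of Theorem~\ref{thm:one} has no counterpart. Nevertheless the same limits appear.

\begin{thm}\label{thm:multi}
Let $m\ge n\ge3$, and let $s^*$ be the supremum of the effective step-sizes of the $(d,m)$-schemes admissible for $\cP_n(L)$. Then, with constants depending only on $n$,
$$
s^*\asymp\begin{cases}\min\{1,m^2/L\},& d=1,\\ \min\{1,m/\sqrt L\},& 2\le d\le n-2,\\ 1,& d\ge n-1.\end{cases}
$$
More precisely, $s^*\le4\cdot10^4m^2/L$ in the first case, $s^*\le15\cdot49^d\,m/\sqrt L$ in the second, and $s^*=1$ in the third.
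\end{thm}

The proof rotates the $n$ blocks against each other, which leaves $n-1$ free angles. If $d\le n-2$, the angles can be chosen so that the fixed point equation remains solvable in the slow modes. The fixed point then continues to imaginary angles, where the solution has a pole, and this is a contradiction. We first prepare the continuation.

Put
$$
\Sigma=\Big\{v\in\bR^n\ \Big|\ \sum_iv_i=0,\ \|v\|=1\Big\},\qquad \Omega=[-1/L,1/L]\times\Sigma .
$$
A function of $(t,v)\in\Omega$ is \emph{regular} if it is a quotient of real polynomials whose denominator has no zero in $\Omega$. The words even and odd refer to the variable $v$.

\begin{lem}\label{lem:path}
Let $\nu_1,\ldots,\nu_k$ be odd regular functions, where $0\le k\le n-2$. Let $F$ be an even regular function that vanishes at all their common zeros with $t>0$. Then $F$ vanishes along a continuous path in $\Omega$ that starts at $t=0$ and ends at $t=-1/L$.
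\end{lem}

\begin{proof}
Identify $\Sigma$ with the unit sphere of $\bR^{n-1}$. Make all denominators even by multiplying each with its reflection in $v$, and then discard them. Replace each numerator by its odd or even part, and multiply its homogeneous components by suitable powers of $\|v\|^2$. We may thus assume that $F$ and the $\nu_j$ are forms in $v$ over $\bR[t]$, and that each $\nu_j$ has odd degree $D_j$. By adding zero forms of degree one, we may also assume that $k=n-2$.

The $\nu_j$ have a nontrivial common zero $\hat v$ over an extension $\mathbb F$ of $\mathbb K=\bR(t)$ of odd degree. This known fact underlies the algebraic proofs of the Borsuk--Ulam theorem \cite[Chapter 4]{pfister}, and we recall the argument. The forms $\nu_j+\epsilon v_j^{D_j}$ have finitely many common projective zeros for generic $\epsilon$, since this is true at $\epsilon=\infty$. By B\'ezout's theorem, their zero scheme over $\mathbb K((\epsilon))$ has the odd degree $\prod_jD_j$. So it has a point over an extension of $\mathbb K((\epsilon))$ of odd degree. This extension is discretely valued, and the degree of its residue field $\mathbb F$ over $\mathbb K$ divides that odd number. Scale the point so that its coordinates are integral and one is a unit, and reduce it to obtain $\hat v$.

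Let $C$ be the smooth projective irreducible curve over $\bR$ with function field $\mathbb F$. We have morphisms $t:C\to\mathbb P^1$ and $[\hat v]:C\to\mathbb P^{n-2}$, and the first has odd degree. Nonreal points come in conjugate pairs, so a generic real fibre of $t$ contains an odd number of real points. The set $C(\bR)$ is a finite union of circles. Hence one of these circles maps to $\mathbb P^1(\bR)$ with odd topological degree. This circle has a point over every real $t$, and it contains an arc over $[-1/L,0]$ that joins the two end fibres.

At a real point of $C$ with $0<t<1/L$, the direction $[\hat v]$ is a real common zero of the $\nu_j$. By hypothesis $F$ vanishes there. The zero set of $F(t,[\hat v])$ on the irreducible curve $C\setminus t^{-1}(\infty)$ is thus Zariski closed and infinite, so it is the whole curve. Lifting $[\hat v]$ along the arc from real projective space to $\Sigma$ gives the required path.
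\end{proof}

We now define the test problems. For $v\in\Sigma$, put $\xi_i=v_i-v_1$, so that $|\xi_i|\le\sqrt2$. Let
$$
G(t,\xi)=\frac1{1+t\xi^2}\begin{pmatrix}1-t\xi^2&-2t\xi\\ 2\xi&1-t\xi^2\end{pmatrix},\qquad \Xi=\diag(1,-1).
$$
Then $G(t,\xi)^{-1}=G(t,-\xi)=\Xi G(t,\xi)\Xi$. Take
$$
\cQ_1=\diag(1,L),\quad c_1=-e_1,\qquad \cQ_i=G(t,\xi_i)\diag(0,L)G(t,\xi_i)^{-1},\quad c_i=0\quad(i\ge2).
$$
For $t>0$, conjugation by $\diag(1,\sqrt t)$ turns $G(t,\xi_i)$ into the rotation by $\vartheta_i=2\arctan(\sqrt t\,\xi_i)$. These data are then a problem in $\cP_n(L)$, written with a rescaled second coordinate.

In orthonormal coordinates the total Hessian is $e_1e_1^\top+L\sum_{i=1}^n\mathbf n_i\mathbf n_i^\top$, where $\mathbf n_i=(-\sin\vartheta_i,\cos\vartheta_i)^\top$. Its $(2,2)$ entry is $L\sum_i\cos^2\vartheta_i$, and its determinant is $L\sum_i\cos^2\vartheta_i+L^2\sum_{i<j}\sin^2(\vartheta_i-\vartheta_j)$. By Cramer's rule, the first coordinate of the solution satisfies
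\begin{equation}\label{cramer}
(\alpha+4\beta Lt)\,x_1=\alpha,
\end{equation}
where
$$
\alpha=\frac1n\sum_i\Big(\frac{1-t\xi_i^2}{1+t\xi_i^2}\Big)^2,\qquad
\beta=\frac1n\sum_{i<j}\frac{(\xi_i-\xi_j)^2(1+t\xi_i\xi_j)^2}{(1+t\xi_i^2)^2(1+t\xi_j^2)^2}.
$$
Assume that $L\ge1000$. Since $\sum_{i<j}(\xi_i-\xi_j)^2=n$, the even regular functions $\alpha,\beta$ take values in $[0.98,1.02]$ on $\Omega$. Hence, on $\Omega$,
\begin{equation}\label{sign}
\alpha+4\beta Lt>0\ \ \text{if }t\ge-\tfrac1{8L},\qquad \alpha+4\beta Lt<0\ \ \text{if }t\le-\tfrac1{2L}.
\end{equation}

Fix an admissible $(d,m)$-scheme. For $i\ge2$, the formula
$$
\omega(\cQ_i)=G(t,\xi_i)\diag(\omega(0),\omega(L))G(t,\xi_i)^{-1}
$$
defines its calls also for $t\le0$. So its data $P,g,U,h$ are rational in $(t,v)$ and regular on $\Omega$. They satisfy (A1)--(A3) for all $t>0$, and (A1) holds at $t=0$ by continuity. For each $v$, the matrix $I-P(\cdot,v)$ meets the hypotheses of Lemma~\ref{lem:gap} with $\ell=2d$, because each call occurs at most once in each term of $P$.

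List the first coordinates of the $d$ stored variables first, and write $\Xi$ also for $\diag(I_d,-I_d)$. Replacing $v$ by $-v$ acts on the data as
\begin{equation}\label{sym}
(P,g,U,h)\longmapsto(\Xi P\Xi,\ \Xi g,\ \Xi U\Xi,\ \Xi h).
\end{equation}
Since $G(0,\xi)$ is lower triangular with unit diagonal,
\begin{equation}\label{tri}
P(0,v)=\begin{pmatrix}P'&0\\ *&P''\end{pmatrix},
\end{equation}
where $P'$ belongs to the reference problem and $P''$ does not depend on $v$.

\begin{prop}\label{prop:nogap}
Let $L\ge1000$ and $d\le n-2$. Let $r>0$ be smaller than the modulus of every eigenvalue of $P'$. Then $P(t,v)$ has an eigenvalue of modulus $r$ for some $(t,v)\in\Omega$.
\end{prop}

\begin{proof}
Suppose not. Let $R(t,v)$ be the spectral projector of $P(t,v)$ for the eigenvalues in the disc $|\lambda|<r$. It is real and continuous, and $R(t,-v)=\Xi R(t,v)\Xi$. Since $\Omega$ is connected, it has constant rank $k$. By \eqref{tri}, the range of $R(0,v)$ is $\{0\}\times V$, where $V$ is the corresponding spectral subspace of $P''$. Hence $k\le d\le n-2$, and a fixed basis matrix $B_0$ of this range satisfies $\Xi B_0=-B_0$.

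Choose an integer $J$ such that $\|R(t,v)-R(t',v)\|<1$ on $\Omega$ whenever $|t-t'|\le1/(JL)$. For such $t,t'$, the projector $R(t',v)$ is injective on the range of $R(t,v)$. Therefore the columns of the continuous matrix
$$
B(t,v)=R(t,v)\,R\big(\tfrac{J-1}Jt,v\big)\cdots R\big(\tfrac1Jt,v\big)B_0
$$
span the range of $R(t,v)$. Since $P$ is invertible on $\ker R$, we have on $\Omega$
\begin{equation}\label{frame}
\operatorname{rank}\,[\,P\ \ B\,]=2d,\qquad B(t,-v)=-\Xi B(t,v).
\end{equation}
Approximate $B$ uniformly by a polynomial matrix $\tilde B$, and replace $B$ by $\frac12\big(\tilde B(t,v)-\Xi\tilde B(t,-v)\big)$. As $\Omega$ is compact, \eqref{frame} survives a sufficiently close approximation. Then
$$
y=P^\top(PP^\top+BB^\top)^{-1}g,\qquad \nu=B^\top(PP^\top+BB^\top)^{-1}g
$$
are regular and satisfy $Py+B\nu=g$. By \eqref{sym} and \eqref{frame}, the $k$ components of $\nu$ are odd, and $y(t,-v)=\Xi y(t,v)$. Consequently the regular function
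$$
F=(\alpha+4\beta Lt)(Uy+h)_1-\alpha
$$
is even.

Where $t>0$ and $\nu=0$, the vector $y$ is a fixed point, so $F=0$ by (A3) and \eqref{cramer}. By Lemma~\ref{lem:path}, $F$ vanishes along a path from $t=0$ to $t=-1/L$. By \eqref{sign}, this path contains a zero of $\alpha+4\beta Lt$. At that point $F=-\alpha\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\emph{Schemes that attain the orders.} The spectrum of $\sum_i\cQ_i$ lies in $[1,nL]$, and $m$ calls allow $k=\lfloor m/n\rfloor$ products with this sum. For $d=1$, the Chebyshev iteration restarted every $k$ steps has convergence factor at most
$$
1\Big/T_k\Big(\frac{nL+1}{nL-1}\Big)\le\frac1{1+2k^2/(nL)}.
$$
For $d\ge2$, $k$ steps of the heavy-ball method \cite{polyak} have spectral radius at most
$$
\Big(\frac{\sqrt{nL}-1}{\sqrt{nL}+1}\Big)^k\le e^{-2k/\sqrt{nL}}.
$$
For $d\ge n-1$, use \eqref{mtgain}.

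\emph{The upper bound for $2\le d\le n-2$.} Suppose that $s\ge15\cdot49^dm/\sqrt L$. Then $L\ge1000$, because $s\le1$. By \eqref{tri}, the eigenvalues of $P(0,v)$ do not depend on $v$. So Lemma~\ref{lem:gap}(b) gives a single $r\in(0,s)$ that is not the modulus of an eigenvalue of $P$ anywhere on $\Omega$. The eigenvalues of $P'$ have modulus at least $s$, and this contradicts Proposition~\ref{prop:nogap}.

\emph{The upper bound for $d=1$.} Put $\varepsilon=100m^2/L$ and suppose that $s\ge400\varepsilon$. Then $\varepsilon\le1/400$ and $L\ge1000$. We use the variable $\zeta=100m^2t$, in which $\Omega$ is given by $|\zeta|\le\varepsilon$. Let $\tau=\tr P$ and $\Delta=\det P$. At $\zeta=0$ they equal $\tau_0=P'+P''$ and $\Delta_0=P'P''$. By (A1), $P',P''\in[0,2]$, and $\tau_0\ge P'\ge s\ge400\varepsilon$.

Lemma~\ref{lem:gap}(a), applied with $1$ in place of $s$, gives $|\tau|\le6$ and $|\Delta|\le9$ for complex $|\zeta|\le1$. Let $\Delta_1(v)$ be the $\zeta$-derivative of $\Delta$ at $0$. Cauchy's estimates yield
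\begin{equation}\label{taylor}
|\tau-\tau_0|\le12|\zeta|,\qquad |\Delta-\Delta_0-\Delta_1(v)\zeta|\le18|\zeta|^2\qquad(|\zeta|\le\tfrac12).
\end{equation}

Fix $v$. By \eqref{sign}, the function $\alpha/(\alpha+4\beta Lt)$ has a pole at some $\zeta_*\in[-\varepsilon/2,-\varepsilon/8]$. Unless $\Delta(\cdot,v)$ vanishes identically, this function equals $(UP^{-1}g+h)_1$ by (A3) and \eqref{cramer}. In either case $\Delta$ vanishes at $\zeta_*$. So \eqref{taylor} gives
\begin{equation}\label{slope}
2\Delta_0/\varepsilon-9\varepsilon\le\Delta_1(v)\le8\Delta_0/\varepsilon+9\varepsilon\qquad\text{for every }v\in\Sigma.
\end{equation}

Next take $\zeta=\tau_0/8\le1/2$. By \eqref{sym}, the $(1,2)$ entry of $P$ is odd in $v$. Since $\Sigma$ is connected, this entry vanishes at some $v$. There $P$ is triangular and has real eigenvalues, so
$$
\Delta\le\tau^2/4\le\tfrac{25}{16}\tau_0^2 .
$$
By \eqref{taylor} and $\Delta_0\ge0$, we get $\Delta_1(v)\le16\tau_0$ for this $v$. The left inequality in \eqref{slope} now gives $\Delta_0\le9\varepsilon\tau_0$. Therefore $\min\{P',P''\}\le2\Delta_0/\tau_0\le18\varepsilon$. As $P'\ge400\varepsilon$, it follows that $P''<P'$, that is, $P'>\tau_0/2$.

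Using \eqref{slope} again, $|\Delta_1(v)|\le73\tau_0$ for every $v$. So $|\Delta|\le83\varepsilon\tau_0$ on $\Omega$, by \eqref{taylor}. For $|\lambda|=\tau_0/2$ we obtain, throughout $\Omega$,
$$
|\lambda^2-\tau\lambda+\Delta|\ge\tau_0^2/4-6\varepsilon\tau_0-83\varepsilon\tau_0>0 .
$$
This contradicts Proposition~\ref{prop:nogap} with $r=\tau_0/2$. Hence $s<400\varepsilon=4\cdot10^4m^2/L$.
\end{proof}

\begin{rem}
The reference problem belongs to $\cP_n(L)$, and the Chebyshev and heavy-ball estimates hold on the whole class. For $d\le n-2$, Theorem~\ref{thm:multi} therefore also gives the optimal order of one minus the \emph{worst-case} spectral radius on $\cP_n(L)$. For two summands, the Peaceman--Rachford method has the factor $(\sqrt L-1)/(\sqrt L+1)$ with one stored variable and two resolvents \cite{gb}. For three or more summands, one stored variable and a bounded number of calls cannot give a factor better than $1-O(1/L)$.
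\end{rem}

\section{Conclusions}\label{sec:con}
Among stationary schemes with coefficients fixed in advance, the step-size restriction of the modified $3$-block ADMM is the exact cost of storing one variable and accessing $\cQ$ once. For large $L$, storing the quadratic block raises the attainable effective step-size from $2/L$ to order $1/\sqrt L$. Storing it and minimizing over it removes the dependence on $L$. Minimizing over it without storing it gives no improvement over a product with $\cQ$. For $n$ smooth quadratic blocks the same three orders occur, with transitions at $2$ and $n-1$ stored variables.

The constants in Theorems~\ref{thm:two}(a) and~\ref{thm:multi} have not been optimized. Our bounds do not cover adaptive coefficients, or schemes for CQSDP outside the class in Corollary~\ref{cor:sdp}. It remains open whether such schemes obey comparable limits.

\end{document}
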